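# TESTING ONE COEFFICIENT FUNCTION OF A VARYING COEFFICIENT AUTOREGRESSION WHEN THE OTHERS ARE NOT SMOOTH

Claude

*Autonomous unpublished manuscript*

*Abstract:* We consider the autoregression with mean $\sum_{j=1}^d f_j(Y^{t-j-\ell})Y^{t-j}$. We ask whether a parametric form for one coefficient function, of smoothness $\beta>1/4$, can be tested at the univariate rate $n^{-2\beta/(4\beta+1)}$ when the other coefficient functions are only measurable. We assume a stability condition, a sufficiently smooth error density and volatility function, and a regular null family containing the zero function. The answer depends on the delay $\ell$. If $\ell\ge d$, the univariate rate is the minimax rate for every coefficient function. If $1\le \ell<d$ and $d\ge3$, some coefficient function cannot be tested at any rate faster than $1/\log n$. For the first coefficient function and $\max(2,d/2)\le\ell<d$, the critical Hölder exponent that restores the univariate rate is $\beta/(4\beta+2)$.

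*Key words and phrases:* Functional-coefficient autoregression, higher-order kernel, minimax testing, nuisance function, varying coefficient models.

## 1. Introduction

Autoregressions whose coefficients are functions of lagged values were introduced by Chen and Tsay (1993). Inference for them has been developed by Xia and Li (1999), Cai, Fan, and Yao (2000), Chen and Liu (2001), and Yang et al. (2006), among others. We observe $Y^1,\ldots,Y^n$ from the stationary solution of

$$Y^t=\sum_{j=1}^d f_j(X_j^t)T_j^t+\sigma(\mathbf X^t,\mathbf T^t)\epsilon^t,\qquad T_j^t=Y^{t-j},\quad X_j^t=Y^{t-j-\ell},\tag{1.1}$$

where the $\epsilon^t$ are i.i.d. We call the $T_j^t$ *multipliers*, the $X_j^t$ *indices*, and the integer $\ell\ge1$ the *delay*.

Park, Hwang, and Park (2011) proposed a test that one coefficient function $f_s$ belongs to a parametric family. They allowed general $\beta$-mixing predictors, and their time series example has the lags of (1.1) with $d=\ell=2$. For alternatives of integer smoothness $\beta$ they obtained the rate of Ingster (1993),

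$$r_n=n^{-2\beta/(4\beta+1)}.$$

Their Remark 1 asks for more than $\beta(d-1)/(2\beta-1)$ derivatives of each $f_j$, $j\neq s$, although the hypothesis says nothing about these functions. The rate-optimal tests of Fan and Jiang (2005) and Chatla (2022) for additive models also take all components to be smooth. For estimation from independent data, Wahl (2014) showed that smoothness of the design density can replace nearly all smoothness of a nuisance component. That result does not apply to (1.1), where the density of the predictors is built from the $f_j$ and inherits their roughness.

Here we ask whether $f_s$ can be tested at the rate $r_n$ with no smoothness of the other coefficient functions. We assume that $\beta>1/4$, that $\sum_j\sup|f_j|\le\lambda<1$, and that $\sigma$ and the error density, both unknown, have a large number $R$ of bounded derivatives. The null family is regular and, for the lower bounds, contains zero. The minimax separation then behaves as follows.

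| Delay | Minimax separation for testing $f_s$ |
|---|---|
| $\ell\ge d$ | of exact order $r_n$ |
| $d-s<\ell<d$ | between $cr_n$ and $Cr_nn^{(2d+2)/R}$ |
| $\ell\le d-s$ and $\ell\ne s$ | at least $c/\log n$ |

Thus, for $d\ge3$, every coefficient function can be tested at the univariate rate if and only if no lag is both an index and a multiplier. The lags used by Park, Hwang, and Park have the shortest delay for which indices and multipliers are disjoint. For $s=1$ and $\max(2,d/2)\le\ell<d$ we also find how much Hölder continuity repairs the problem. We do not decide the individual case $\ell=s\le d/2$ for measurable nuisance functions. Our conditions on $\sigma$, the errors and stability are stronger than those of Park, Hwang, and Park.

The upper bounds rest on the fact that a rough function enters (1.1) only through its product with a multiplier. Near $\mathbf T=\mathbf 0$, the roughness disappears from the regression function and from the design density together. Localizing where regressors degenerate, so that unknown coefficients drop out, is familiar from panel data; see Graham and Powell (2012).

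The main lower bound combines two known ideas. One is to let a rough random function act as noise, as in Wang et al. (2008), Robins et al. (2009), and Aronow and Lopatto (2026); the last paper also uses bumps whose squares sum to one. The other is the cancellation of autoregressive and moving average factors; see Andrews and Ploberger (1996).

Section 2 describes the test, and Section 3 gives its rate. Section 4 treats the case where the tested index is also a multiplier. The assumptions and all proofs are in Section 5.

## 2. Proposed Test Statistic

Fix $s\in\{1,\ldots,d\}$. The hypotheses concern $f_s$ on $[0,1]$, where it lies in a Hölder ball $\mathcal H$ of order $\beta$. Let $w$ be infinitely differentiable, positive on $(0,1)$, and zero elsewhere. Let $e_1,e_2,\ldots$ be the orthonormal trigonometric basis of $L_2[0,1]$, ordered by frequency, and write

$$[u]_k=\int uwe_k,\qquad \|u\|^2=\int u^2w^2=\sum_{k\ge1}[u]_k^2,\qquad \|u\|_{(N)}^2=\sum_{k\le N}[u]_k^2 .$$

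For a parametric family $\mathcal F_0\subset\mathcal H$, put $\operatorname{dist}(u)=\inf_{g\in\mathcal F_0}\|u-g\|$. We test

$$H_0:\ f_s\in\mathcal F_0\qquad\text{against}\qquad H_1(\rho):\ \operatorname{dist}(f_s)\ge\rho .$$

Let $\mathcal M$ be the class of models satisfying (A1)–(A3) of Section 5.1. The *risk* of a test is the sum of its largest error probabilities of the two kinds over $\mathcal M$. Fix $0<\alpha<1$. The *minimax separation* $\rho_n(\mathcal M)$ is the infimum of those $\rho$ for which some test has risk at most $\alpha$. The same definitions apply to subclasses of $\mathcal M$.

Set

$$N=\lceil n^{1/R}\rceil,\qquad b=N^{-2},\qquad D=\lceil n^{2/(4\beta+1)}\rceil,\qquad m=\lfloor n/8\rfloor,$$

and define separated blocks $I_i=\{(2i+1)m+1,\ldots,(2i+2)m\}$ for $0\le i\le3$. Let $K$ be a symmetric, infinitely differentiable kernel supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\ldots,R$. With $K_b=b^{-1}K(\cdot/b)$, put

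$$A^t=\prod_{i=1}^dK_b(T_i^t),\qquad A_j^t=-(K_b)'(T_j^t)\prod_{i\ne j}K_b(T_i^t).$$

The first weight evaluates a smooth function at $\mathbf T=\mathbf 0$, and the second evaluates its $j$th partial derivative there. For $j+\ell>d$ and $0\le x\le1$, define the pilot estimator

$$\tilde f_j(x)=\frac{m^{-1}\sum_{t\in I_1}K_b(X_j^t-x)A_j^tY^t}{m^{-1}\sum_{t\in I_1}K_b(X_j^t-x)A^t},\tag{2.1}$$

truncated at $\pm2\int|K|$, and set to zero if the denominator vanishes. No estimator can be uniformly consistent in $L_2$ over bounded measurable functions. However, integrals of $\tilde f_j$ against smooth functions turn out to be accurate almost to order $n^{-1/2}$.

Let $\hat g$ be a measurable minimizer of $\|\tilde f_s-g\|_{(N)}$ over $\mathcal F_0$. Extend $\hat g$ and the $\tilde f_j$ by zero outside $[0,1]$. When $\ell\ge d$, define the weighted residuals

$$\hat\varepsilon^t=w(T_s^t)\prod_{j<s}w(X_j^t)\Big\{Y^t-\hat g(X_s^t)T_s^t-\sum_{j<s}\tilde f_j(X_j^t)T_j^t\Big\}.\tag{2.2}$$

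The components $j>s$ are not subtracted, since their effect is negligible at high frequencies. When $d-s<\ell<d$, some of the pilots in (2.2) are not defined, and we use

$$\hat\varepsilon^t=A_s^tY^t-\hat g(X_s^t)A^t.\tag{2.3}$$

In both cases put $\hat\mu_{ik}=m^{-1}\sum_{t\in I_i}\hat\varepsilon^t\,(we_k)(X_s^t)$ for $i=2,3$. The test statistic is

$$V_n=\|\tilde f_s-\hat g\|_{(N)}^2+\sum_{N<k\le D}\hat\mu_{2k}\hat\mu_{3k}.$$

We say that $V_n$ *attains the rate* $\tau_n$ if there are constants $C_1,C_2$ such that, for all large $n$, rejecting when $V_n>C_1\tau_n^2$ has risk at most $\alpha$ against $H_1(C_2\tau_n)$. These constants may depend on the constants in the assumptions. We do not study data-driven critical values.

## 3. Rate-Optimality

**Theorem 1.** *Suppose that* (A1)–(A5) *hold.*

(i) *If $\ell\ge d$, then $V_n$ with the residuals* (2.2) *attains the rate $r_n$ over $\mathcal M$.*

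(ii) *If $d-s<\ell<d$, then $V_n$ with the residuals* (2.3) *attains the rate $r_nn^{(2d+2)/R}$ over $\mathcal M$.*

The next theorem is Ingster's lower bound. We prove it because the design in (1.1) changes with $f_s$.

**Theorem 2.** *Suppose that* (A1)–(A5) *hold and $0\in\mathcal F_0$. Then $\rho_n(\mathcal M)\ge cr_n$ for some $c>0$ and all large $n$. This remains true when it is known that $f_j\equiv0$ for $j\ne s$, that $\sigma\equiv1$, and that the errors are standard normal.*

When $\ell\ge d$, therefore, unknown measurable nuisance functions cost at most a constant factor. We do not know whether the extra factor in Theorem 1(ii) can be removed.

## 4. Properties Under Overlapping Lags

### 4.1. Lower bounds

Suppose that $s+\ell\le d$, so that the tested index $X_s$ equals the multiplier $T_{s+\ell}$. Suppose also that $\ell\ne s$. Take $f_\ell=f_{s+\ell}=\delta B$, where $B$ oscillates very fast. With $a_t=\delta Y^{t-\ell}$ and $\xi_t=B(Y^{t-2\ell})$, these two components contribute $a_t\xi_t+a_{t-s}\xi_{t-s}$ to (1.1). The $\xi_t$ behave like unobserved noise, so this is a moving average. It can be cancelled by the term $-a_{t-s}^2Y^{t-s}$, which is $f_s(X_s^t)T_s^t$ for $f_s(x)=-\delta^2x^2$.

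For $0\le q\le1/4$, let $\mathcal M_q$ consist of the models in $\mathcal M$ such that $|f_j(x)-f_j(x')|\le|x-x'|^q$ for all $j$ and all real $x\ne x'$. Put

$$\kappa_n(q)=(n\log n)^{-4q/(1+4q)}/\log n.$$

**Theorem 3.** *Suppose that* (A1)–(A5) *hold, $0\in\mathcal F_0$, $\ell\le d-s$, $\ell\ne s$, and $0\le q\le1/4$. For some $c>0$ and all large $n$, the following bounds hold, even if the errors are known to be standard normal.*

(i) *$\rho_n(\mathcal M_q)\ge c\,\kappa_n(q)$. In particular, $\rho_n(\mathcal M)\ge c/\log n$.*

(ii) *If $\mathcal F_0$ consists of affine functions, then the minimax separation over the models in $\mathcal M_q$ with $\sigma\equiv1$ is at least $c\min\{\kappa_n(q),\,n^{-1/4}(\log n)^{-2}\}$.*

The proof of (i) gives models with $f_s(x)=-cx^2/\log n$ on $[0,1]$ whose mixture is asymptotically indistinguishable from Gaussian white noise.

If $d\ge3$ and $\ell<d$, Theorem 3 applies with $s=1$ when $\ell\ge2$, and with $s=2$ when $\ell=1$. Since $\beta>1/4$, we have $r_n=o\{n^{-1/4}(\log n)^{-2}\}$. Theorems 1–3 thus give the following.

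**Corollary 1.** *Suppose that* (A1)–(A5) *hold, $0\in\mathcal F_0$, and $d\ge3$. Then $\rho_n(\mathcal M)\asymp r_n$ for every $s$ if and only if $\ell\ge d$. If $\mathcal F_0$ consists of affine functions, the same equivalence holds for the models with $\sigma\equiv1$.*

### 4.2. The critical smoothness

Let $s=1$ and $d/2\le\ell<d$. We show that the exponent in Theorem 3(i) can then be approached. Only the pilot has to be changed.

Let $A^t(x)$ and $A_1^t(x)$ be $A^t$ and $A_1^t$ with the factor $K_b(T_{\ell+1}^t)$ replaced by $K_b(T_{\ell+1}^t-x)$. Put $J=\lceil n^{2/(1+4q)}\rceil$, and let $\chi_k$ be $J^{1/2}$ times the indicator of $((k-1)/J,k/J]$. For a sequence $U^t$, let $\mathbf h_i(U)\in\mathbb R^J$ have entries $m^{-1}\sum_{t\in I_i}U^t\chi_k(X_{\ell+1}^t)$. Define

$$\tilde f_1(x)=\frac{\mathbf h_0(A(x))^\top\mathbf h_1(A_1(x)Y)-\mathbf h_0(A(x)Y)^\top\mathbf h_1(A_1(x))}{\mathbf h_0(A(x))^\top\mathbf h_1(A(x))},\tag{4.1}$$

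with the same truncation as at (2.1). Each inner product estimates an integrated product of two functions, in the manner of Bickel and Ritov (1988).

**Theorem 4.** *Suppose that* (A1)–(A5) *hold, $s=1$, $d/2\le\ell<d$, and $0<q\le1/4$. Then $V_n$ with the pilot* (4.1) *and the residuals* (2.2) *attains over $\mathcal M_q$ the rate*

$$r_n+n^{-4q/(1+4q)+(4d+4)/R}.$$

Now $4q/(1+4q)>2\beta/(4\beta+1)$ exactly when $q>\beta/(4\beta+2)$. Also, the models used to prove Theorem 2 lie in $\mathcal M_q$. We obtain the following.

**Corollary 2.** *Under the conditions of Theorem 4, suppose that $\ell\ge2$ and $0\in\mathcal F_0$. If $q<\beta/(4\beta+2)$, then $\rho_n(\mathcal M_q)/r_n\to\infty$. If $q>\beta/(4\beta+2)$ and $R$ is large enough, then $\rho_n(\mathcal M_q)\asymp r_n$.*

## 5. Technical Details

### 5.1. Assumptions

Fix $0<\lambda<1$, an integer $R$, and a constant $C_0\ge2$ large enough that the standard normal density satisfies (A3). Let $\mathcal H$ be the ball of radius $C_0$ in the Hölder space of order $\beta$ on $[0,1]$.

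(A1) The $f_j$ are Borel functions on $\mathbb R$ with $\sum_j\sup|f_j|\le\lambda$. The restriction of $f_s$ to $[0,1]$ is in $\mathcal H$.

(A2) We have $C_0^{-1}\le\sigma\le C_0$, and $\sigma$ has continuous partial derivatives up to order $R$, bounded by $C_0$.

(A3) The $\epsilon^t$ are i.i.d., have mean zero, and are independent of the past. Their density $\varphi$ has $R$ continuous derivatives, $\varphi(z)\ge C_0^{-1}e^{-C_0z^2}$, and $|\varphi^{(i)}(z)|\le C_0(1+|z|)^{-R-4}$ for $0\le i\le R$.

(A4) The family $\mathcal F_0\subset\mathcal H$ is nonempty and compact in the supremum norm. There is an $N_0$ such that $\|g-g'\|\le2\|g-g'\|_{(N_0)}$ for all $g,g'\in\mathcal F_0$.

(A5) $\beta>1/4$ and $R>(2d+3)(8\beta+2)$.

**Remark 1.** The inequality in (A4) holds whenever the normalized differences $(g-g')/\|g-g'\|$ form a relatively compact set, because $\|\cdot\|_{(N)}\to\|\cdot\|$ uniformly on such a set. This covers subsets of finite-dimensional spaces. It also covers identifiable families $g(\cdot,\theta)$ with compact parameter set that are continuously differentiable in $\theta$ near that set, with linearly independent partial derivatives. Indeed, along a subsequence, the normalized differences then converge to a normalized difference or to a unit tangent vector.

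**Remark 2.** The identifiability condition (1.2) of Park, Hwang, and Park holds, up to null sets, for every $\ell\ge1$. The lags have a positive joint density, and $Y^{t-1}$ occurs only in the first term of $\sum_jm_j(X_j^t)T_j^t$. If the sum vanishes, then $m_1=0$ almost everywhere, and the argument repeats. Theorem 3 is therefore not caused by concurvity.

Below, $c,C>0$ and $0<\varrho<1$ are constants that do not depend on $n$ or on the model in $\mathcal M$, and $n$ is large. For vectors, $|\cdot|$ is the maximum norm. For a function $\eta$ on $\mathbb R$, let $|\eta|_R$ be the largest supremum norm of its weak derivatives of orders $0,\ldots,R$. Put

$$\|u\|_*=\sup\Big\{\Big|\int uw\eta\Big|:\ |\eta|_R\le1\Big\}.$$

### 5.2. Proof of Theorem 1

Let $\nu=d+\ell$, $\mathbf S^t=(Y^t,\ldots,Y^{t-\nu+1})$, and $M^t=1+|\mathbf S^t|$. Let $\mathcal G_t$ be generated by the values up to time $t$.

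**Lemma 1.** (a) *The chain $\mathbf S^t$ has a unique stationary law, under which $E(M^t)^2\le C$. If $|\Phi(\mathbf s)|\le1+|\mathbf s|$, then $E\{\Phi(\mathbf S^{t+i})\mid\mathcal G_t\}$ differs from the stationary mean of $\Phi$ by at most $C\varrho^iM^t$.*

(b) *Let $U^t$ be a fixed function of $(Y^t,\ldots,Y^{t-\nu})$ with $|U^t|\le|u(X_j^t)|(1+\max_{0\le i\le\nu}|Y^{t-i}|)$ for some $j$ and $u$. Then $\operatorname{Var}(m^{-1}\sum_{t=1}^mU^t)\le Cn^{-1}\int u^2$.*

**Proof.** By (A1), (A2) and induction,

$$|Y^{t+i}|\le\lambda|\mathbf S^t|+C_0\sum_{h=1}^i|\epsilon^{t+h}|,\qquad i\ge1.\tag{5.1}$$

We use Harris' theorem in the form of Hairer and Mattingly (2011). Suppose that a Markov kernel $P$ satisfies $PW\le\lambda W+C'$ for some $W\ge0$. Suppose also that $P(x,\cdot)\ge c'\mu$ on $\{W\le C''\}$, for a probability measure $\mu$ and some $C''>2C'/(1-\lambda)$. Then $P$ has a unique invariant law, and $P^i\Phi$ is within $C\varrho^i(1+W)$ of the invariant mean whenever $|\Phi|\le1+W$. Here $C$ and $\varrho$ depend only on $\lambda,c',C',C''$.

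Apply this to the $\nu$-step kernel with $W(\mathbf s)=|\mathbf s|$. The drift condition follows from (5.1). By (A2) and (A3), the $\nu$-step transition density is bounded below on bounded sets, uniformly over $\mathcal M$. Intermediate times are handled by (5.1), and iterating (5.1) bounds the second moment. This proves (a).

For (b), use (5.1) and the boundedness of $(1+z^2)\varphi(z)$. Integrating over the error that generates $X_j^t$ gives

$$E\{(U^t)^2\mid\mathcal G_{t-\nu-1}\}\le C(M^{t-\nu-1})^2\int u^2.$$

Hence $E(U^t)^2\le C\int u^2$. For $i>\nu$, part (a) gives $|E(U^{t+i}\mid\mathcal G_t)-EU^t|\le C\varrho^iM^t(\int u^2)^{1/2}$. By the Cauchy–Schwarz inequality, $|\operatorname{Cov}(U^t,U^{t+i})|\le C\varrho^i\int u^2$ for all $i\ge0$. Summing gives (b). ∎

By (a), the joint law of the four blocks, each with its $\nu$ preceding values, is within $C\varrho^m$ in total variation of the product of their laws. We therefore treat the blocks as independent.

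A transition density of (1.1) has the form $\sigma^{-1}\varphi(z)$, with $z=(y-\sum_hc_ht_h)/\sigma$ and $c_h=f_h(x_h)$. Freeze the numbers $c_h\in[-1,1]$, and differentiate with respect to the current and lagged values. The numerator of $z$ is then affine with bounded slopes, so every derivative of $z$ up to order $R$ is at most $C(1+|z|)$ in absolute value. By (A3) and the chain rule,

$$|\partial^\gamma\{\sigma^{-1}\varphi(z)\}|\le C(1+|z|)^{-4}\tag{5.2}$$

for every partial derivative $\partial^\gamma$ of order at most $R$.

**Lemma 2.** *Let $\mathbf W=(Y^{t_0+1},\ldots,Y^{t_0+i})$ with $i\le\ell+1$, and let $X$ be one of its coordinates. Let $\Phi(\mathbf y)$ be a $\mathcal G_{t_0}$-measurable random function whose derivatives of orders $0,\ldots,R$ are bounded by $\Xi(1+|\mathbf y|)$, with $\Xi$ also $\mathcal G_{t_0}$-measurable. Then there is a function $\eta$ with $|\eta|_R\le CE(\Xi M^{t_0})$ such that $E\{u(X)\Phi(\mathbf W)\}=\int u\eta$ for all bounded Borel $u$.*

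**Proof.** All indices used up to time $t_0+\ell+1$ are $\mathcal G_{t_0}$-measurable. So the conditional density $\pi$ of $\mathbf W$ is a product of transition densities with frozen coefficients. Let $z_1,\ldots,z_i$ be their arguments, and take

$$\eta(x)=E\int\Phi\,\pi\,d\mathbf y_-,\tag{5.3}$$

where $X$ is held at $x$ and $\mathbf y_-$ denotes the other coordinates. By (5.1), $1+|\mathbf y|\le CM^{t_0}\prod_h(1+|z_h|)$. By (5.2), the derivatives of $\Phi\pi$ are therefore bounded by $C\,\Xi M^{t_0}\prod_h(1+|z_h|)^{-3}$. Drop the factor belonging to $X$, and integrate the other coordinates from the latest to the earliest. Each integral is bounded. Fubini's theorem now gives the bound on the weak derivatives of $\eta$. ∎

Formula (5.3) also gives a lower bound. Suppose that $\Phi\ge0$, and that $\Phi$ is bounded away from zero when $\mathbf S^{t_0}$ is bounded, $x\in[-1,2]$, and the other coordinates lie in $[1/3,2/3]$. Then $\eta\ge c$ on $[-1,2]$, by (A3) and Lemma 1(a).

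The next lemma is the main step. It shows that a higher-order kernel works at $\mathbf T=\mathbf0$, even when the design density is not smooth.

**Lemma 3.** *Let $j+\ell>d$. There is a function $p_j$, with $|p_j|_R\le C$ and $p_j\ge c$ on $[-1,2]$, such that for all bounded integrable $u$,*

$$\Big|E\{u(X_j^t)A^t\}-\int up_j\Big|+\Big|E\{u(X_j^t)A_j^tY^t\}-\int uf_jp_j\Big|\le Cb^{R-1}\int|u|.$$

**Proof.** Condition on $\mathcal G_{t-d-1}$, which fixes $X_j^t$. Write $y_i$ for $Y^{t-i}$ and $\sigma_i$ for the volatility at time $t-i$. Put $\mathbf c_i=(c_{i1},\ldots,c_{id})$ with $c_{ih}=f_h(y_{i+\ell})$. The conditional density of $\mathbf T^t$ at $\mathbf y=(y_1,\ldots,y_d)$, and its product with the conditional mean of $Y^t$, are

$$G=\prod_{i=1}^d\frac1{\sigma_i}\,\varphi\Big(\frac{y_i-\sum_hc_{i+h,h}\,y_{i+h}}{\sigma_i}\Big),\qquad \Psi=G\sum_{h=1}^dc_{hh}y_h.\tag{5.4}$$

Regard these as functions of $\mathbf y$ and the $\mathbf c_i$. For fixed $\mathbf c_i$, their derivatives up to order $R$ are bounded on $[-1,1]^d$, by (5.2). Moreover, $\mathbf c_i$ enters only through the product $\mathbf c_iy_i$.

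Integrate $\Psi$ against the kernel defining $A_j^t$, in the order $y_1,y_2,\ldots,y_d$. At step $i\ne j$ we replace the integral by the value at $y_i=0$. At step $j$ we replace it by the derivative at $y_j=0$.

At step $i$, the integrand no longer involves $\mathbf c_h$ for $h<i$, $h\neq j$, because $y_h$ has been set to zero. The remaining parameters are $\mathbf c_j$ and the $\mathbf c_h$ with $h\ge i$. None of them depends on $y_i$, since $j+\ell>d$ and $h+\ell>i$. The integrand is thus smooth in $y_i$, uniformly in the remaining variables.

By Taylor's theorem, the error is $O(b^R)$ at the steps $i<j$ and $O(b^{R-1})$ at the steps $i\ge j$. The earlier errors are multiplied by $\int|(K_b)'|=O(b^{-1})$. The final value is $\partial\Psi/\partial y_j$ at $\mathbf y=\mathbf0$, which is $c_{jj}G(\mathbf0)$. Treating $G$ in the same way, we get

$$E(A_j^tY^t\mid\mathcal G_{t-d-1})=f_j(X_j^t)G(\mathbf0)+O(b^{R-1}),\qquad E(A^t\mid\mathcal G_{t-d-1})=G(\mathbf0)+O(b^{R-1}).$$

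Now $G(\mathbf0)$ involves $\mathbf c_i$ only for $i>d$, and these are $\mathcal G_{t-\nu-1}$-measurable. By (5.2), it has bounded derivatives in the window $(y_{d+1},\ldots,y_{d+\ell})$, which contains $X_j^t$. Lemma 2 and the observation after it give $p_j$. Finally, $E|u(X_j^t)|\le C\int|u|$. ∎

**Lemma 4.** *If $j+\ell>d$, then $E\{\|\tilde f_j-f_j\|_{(N)}+\|\tilde f_j-f_j\|_*\}\le CN^{2d+3}n^{-1/2}=o(r_n)$.*

**Proof.** On $[0,1]$ put $\bar f_j=\{K_b*(f_jp_j)\}/p_j$. Then $|\bar f_j|\le(1+Cb)\int|K|\le2\int|K|$. Let $\hat P_1$ and $\hat P_0$ be the numerator and denominator at (2.1). Considering $\hat P_0\ge p_j/2$ and $\hat P_0<p_j/2$ separately gives

$$|\tilde f_j-\bar f_j|\le C\big(|\hat P_1-\bar f_jp_j|+|\hat P_0-p_j|\big).\tag{5.5}$$

By Lemma 3, both differences on the right have mean $O(b^{R-1})=O(n^{-1})$. By Lemma 1(b), their variances are $O(b^{-2d-3}/n)$. Hence $E\int_0^1(\tilde f_j-\bar f_j)^2\le CN^{4d+6}/n$. Next, by the symmetry of $K$,

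$$\int(\bar f_j-f_j)w\eta=\int f_jp_j\Big\{K_b*\frac{w\eta}{p_j}-\frac{w\eta}{p_j}\Big\}=O(b^R|\eta|_R).\tag{5.6}$$

Thus $\|\bar f_j-f_j\|_*\le Cb^R$. Taking $\eta=e_k$ gives $\|\bar f_j-f_j\|_{(N)}\le CN^{1/2}(Nb)^R\le Cn^{-1/2}$. The last assertion follows from (A5), since $r_n=n^{-1/2+1/(8\beta+2)}$. ∎

From now on we condition on the pilots. Write $\Delta=f_s-\hat g$ and $\mu_k=E\hat\mu_{2k}$. Let $\mathcal R$ be $\|\tilde f_s-f_s\|_{(N)}$, plus $\sum_{j<s}\|\tilde f_j-f_j\|_*$ when (2.2) is used.

**Lemma 5.** *Suppose that* (2.2) *is used with $\ell\ge d$ or $s=1$, or that* (2.3) *is used with $s+\ell>d$. There is a function $a$, with $c\le a\le C$ on $[0,1]$, such that*

$$\sum_{N<k\le D}(\mu_k-[a\Delta]_k)^2\le C(\mathcal R+n^{-1})^2.$$

**Proof.** Take $u$ in the span of $e_{N+1},\ldots,e_D$ with $\int_0^1u^2=1$. It suffices to bound $E\{(wu)(X_s)\hat\varepsilon\}-\int wua\Delta$. For (2.3), this is Lemma 3 with $a=p_s$. For (2.2), put $Z=w(T_s)\prod_{j<s}w(X_j)$. The expectation is

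$$E\{(wu\Delta)(X_s)ZT_s\}+\sum_{j>s}E\{(wu)(X_s)Zf_j(X_j)T_j\}+\sum_{j<s}E\{(wu)(X_s)Z\,(f_j-\tilde f_j)(X_j)T_j\}.$$

Let $\mathbf W_j$ be the window of $\ell+1$ consecutive values running from $X_j$ to $T_j$.

The window $\mathbf W_s$ contains $T_s$ and $X_1,\ldots,X_s$, which are distinct lags. Lemma 2 with $\Phi=ZT_s$ shows that the first term is $\int wua\Delta$, with $a$ as stated.

For $j>s$, the index $X_j$ precedes $\mathbf W_s$, and $T_j$ lies in $\mathbf W_s$ or precedes it. By Lemma 2, the $j$th term is $\int uw\eta$ with $|\eta|_R\le C$. The function $w\eta$ extends periodically with $R$ bounded derivatives, and $u$ is orthogonal to $e_1,\ldots,e_N$. The term is therefore $O(N^{-R})=O(n^{-1})$.

Terms with $j<s$ occur only when $\ell\ge d$. Then $\mathbf W_j$ contains $T_j$, $T_s$ and $X_1,\ldots,X_j$, while $X_{j+1},\ldots,X_s$ precede it. Apply Lemma 2 with $X=X_j$ and $\Xi=C|(wu)(X_s)|$. The $j$th term becomes $\int(f_j-\tilde f_j)w\eta$, and $|\eta|_R\le C$ by the Cauchy–Schwarz inequality. Its absolute value is at most $C\|\tilde f_j-f_j\|_*$. ∎

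**Proof of Theorem 1.** Let $\tau_n$ be the rate claimed. We use two facts.

(F1) $E\mathcal R\le C\tau_n$. This follows from Lemma 4.

(F2) The covariance matrix $\Sigma$ of $(\hat\mu_{2k})_{N<k\le D}$ has operator norm at most $C\tau_n^2D^{-1/2}$. Indeed, Lemma 1(b) bounds this norm by $C/n$ for (2.2) and by $CN^{4d+4}/n$ for (2.3), and $D^{1/2}/n\asymp r_n^2$.

By (F1), we have $\mathcal R\le C\tau_n$ with probability at least $1-\alpha/8$, where $C$ now depends on $\alpha$. Work on this event. Given the pilots, $V_n$ has mean

$$\bar V=\|\tilde f_s-\hat g\|_{(N)}^2+\sum_{N<k\le D}\mu_k^2.$$

By (F2), its variance is $2\mu^\top\Sigma\mu+\operatorname{tr}\Sigma^2\le C(\tau_n^2\bar V+\tau_n^4)$.

Under $H_0$, the definition of $\hat g$ gives $\|\tilde f_s-\hat g\|_{(N)}\le\mathcal R$. By (A4), $\|\Delta\|\le2\|\Delta\|_{(N)}\le4\mathcal R$. Lemma 5 then gives $\bar V\le C\tau_n^2$. By Chebyshev's inequality, the conditional probability of rejection is at most $\alpha/8$ for large $C_1$.

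Under $H_1(\rho)$ we have $\|\Delta\|\ge\rho$. The function $w\Delta$ extends periodically with bounded Hölder norm, so $\sum_{k>D}[\Delta]_k^2\le CD^{-2\beta}\le Cr_n^2$. Split the sum in

$$c\|\Delta\|^2\le\int aw^2\Delta^2=\sum_k[a\Delta]_k[\Delta]_k$$

at $N$ and $D$, and apply the Cauchy–Schwarz inequality to each part. This gives

$$c\|\Delta\|\le C\|\Delta\|_{(N)}+\Big(\sum_{N<k\le D}[a\Delta]_k^2\Big)^{1/2}+Cr_n\le C\bar V^{1/2}+C\tau_n.$$

Hence $\bar V^{1/2}\ge(cC_2-C)\tau_n$ when $\rho=C_2\tau_n$. For large $C_2$, Chebyshev's inequality bounds the conditional probability of acceptance by $\alpha/8$. The risk is at most $\alpha/2+o(1)$. ∎

### 5.3. Proof of Theorem 2

Two observations serve here and in the next subsection. First, (A4) and the triangle inequality give, for any $u$ and $u'$,

$$3\{\operatorname{dist}(u)+\operatorname{dist}(u')\}\ge\|u-u'\|-2\|u-u'\|_{(N_0)}.\tag{5.7}$$

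Second, we may start every process from i.i.d. standard normal values $Y^t$, $t\le0$, and compare the laws of the paths up to time $2n$. By Lemma 1(a), the last $n$ values are within $C\varrho^n$ in total variation of a stationary sample.

Take $\sigma\equiv1$, standard normal errors, and $f_j\equiv0$ for $j\neq s$. Let $\psi\ne0$ be infinitely differentiable, supported in $(0,1)$, with $\int\psi=0$. Put $\psi_k(x)=\gamma D^{-\beta}\psi(Dx-k+1)$. We compare $f_s=0$ with $f_s=\sum_{k\le D}\omega_k\psi_k$, where the $\omega_k$ are independent random signs.

For small $\gamma$, these models lie in $\mathcal M_q$ for every $q\le1/4$. We have $\|f_s\|\ge c\gamma r_n$ and $\|f_s\|_{(N_0)}\le C\gamma r_n/D$. So $\operatorname{dist}(f_s)\ge c\gamma r_n$, by (5.7) with $u'=0$.

The $\psi_k$ have disjoint supports, so the likelihood ratio of the mixture is $\prod_k\cosh(S_k)e^{-Q_k/2}$, where

$$S_k=\sum_{t=1}^{2n}\psi_k(X_s^t)T_s^tY^t,\qquad Q_k=\sum_{t=1}^{2n}\{\psi_k(X_s^t)T_s^t\}^2.$$

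Under the null, $ES_k^2=EQ_k$. Since $\log\cosh z\ge z^2/2-z^4/12$, the Kullback–Leibler divergence of the null from the mixture is at most $\sum_kES_k^4/12$. Under the null, each $S_k$ splits into $\nu+1$ sums of independent centered terms. Therefore

$$\sum_kES_k^4\le C\gamma^4\big(n^2D^{-4\beta-1}+nD^{-4\beta}\big)\le C\gamma^4,$$

where we used $\beta>1/4$. For small $\gamma$, Pinsker's inequality bounds the total variation distance by $(1-\alpha)/2$. Every test then has risk greater than $\alpha$. ∎

### 5.4. Proof of Theorem 3

Write $\phi_\Sigma$ for the $N(0,\Sigma)$ density. For a matrix $\mathbf F$, put $\Gamma(\mathbf F)=\sum_t(\sum_u|F_{tu}|)^2$. If all absolute row and column sums of $\mathbf P$ are at most $\theta$, then the matrix $(|P_{tu}|)$ has operator norm at most $\theta$. It follows that

$$\Gamma(\mathbf P\mathbf F\mathbf P^\top)\le\theta^4\,\Gamma(\mathbf F).\tag{5.8}$$

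**Lemma 6.** *Under a law $Q$, let $Y^t=v_t^{1/2}z_t$ for $1\le t\le2n$. Here $z_t$ is standard normal and independent of the past, and $v_t\in[1/2,2]$ is $\mathcal G_{t-1}$-measurable. Put $\mathbf V=\operatorname{diag}(v_t)$. Let $\mathbf F$ be symmetric, with $F_{tu}$ being $\mathcal G_{t-1}$-measurable for $u\le t$.*

*Let $\bar P$ have the same law of initial values as $Q$. Suppose that its conditional density at the path $\mathbf y$ equals $\phi_{\mathbf V+\mathbf F}(\mathbf y)$ on an event whose $Q$-probability tends to one. If $\Gamma(\mathbf F)\log n\to0$ in $Q$-probability, then the total variation distance between $\bar P$ and $Q$ tends to zero.*

**Proof.** Put $\mathbf G=\mathbf V^{-1/2}\mathbf F\mathbf V^{-1/2}$ and $\Omega=\Gamma(\mathbf G)(1+\max_tz_t^2)$. Then $\Omega=o_p(1)$, and $\Omega$ bounds both $\operatorname{tr}\mathbf G^2$ and $\mathbf z^\top\mathbf G^2\mathbf z$. With probability tending to one, twice the log likelihood ratio is

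$$-\log\det(\mathbf I+\mathbf G)+\mathbf z^\top\{\mathbf G-\mathbf G(\mathbf I+\mathbf G)^{-1}\mathbf G\}\mathbf z=\mathbf z^\top\mathbf G\mathbf z-\operatorname{tr}\mathbf G+O(\Omega).$$

The leading term is the sum of the variables $G_{tt}(z_t^2-1)+2z_t\sum_{u<t}G_{tu}z_u$. These have conditional mean zero, and their conditional variances add up to at most $C\Omega$. Stop the sum just before the accumulated variance exceeds a fixed small number, and apply Chebyshev's inequality. This shows that the leading term is $o_p(1)$. So the likelihood ratio $L$ tends to one in probability, and the distance $E_Q(1-L)_+$ tends to zero. ∎

**Proof of Theorem 3.** In this proof, let

$$J=(n\log n)^{2/(1+4q)}\ge n,\qquad \Lambda=3(\log n)^{1/2},\qquad \delta^2\le c_1\kappa_n(q)=c_1J^{-2q}/\log n,$$

with $c_1$ small. Let $\psi$ be infinitely differentiable and supported in $[-1,1]$, with $\sum_{i\in\mathbb Z}\psi(\cdot-i)^2\equiv1$. For independent standard normal $\zeta_i$, define

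$$B(y)=\sum_{|i|\le J\Lambda+1}\zeta_i\psi(Jy-i).$$

Then $B(y)$ is standard normal for $|y|\le\Lambda$, and $B(y)$ and $B(y')$ are independent when $|y-y'|\ge2/J$.

With probability tending to one, $\max_i|\zeta_i|\le\Lambda$. In that case $\sup|\delta B|\le Cc_1^{1/2}$ and

$$|\delta B(y)-\delta B(y')|\le C\delta\Lambda\min(1,J|y-y'|)\le Cc_1^{1/2}|y-y'|^q.$$

Conditioning on this event changes a mixture by $o(1)$ in total variation. We may therefore compute with the unconditioned $B$.

Fix a small $c_2>0$ and a smooth compactly supported function $\vartheta$, with $|\vartheta|\le2c_2$ and $\vartheta(y)=y$ for $|y|\le c_2$. Put $a(y)=\vartheta(\delta y)$, and take $c_1$ so small that $\delta\Lambda\le c_2$. Write $s'=s+\ell$. The components $s$, $\ell$ and $s'$ are distinct, and all other coefficient functions are set to zero. The errors are standard normal.

*Part (i): the models.* Take $\delta^2=c_1\kappa_n(q)$. Let $v$ be one of the functions $1$ and $(1+\gamma\sin\omega x)^{-1}$. The null model has all $f_j\equiv0$ and $\sigma^2=v(T_\ell)$; call its law $Q$. The alternative has

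$$f_\ell=f_{s'}=\delta B,\qquad f_s=-a^2/v,\qquad \sigma^2=v(T_\ell)-a(T_\ell)^2-a(T_{s'})^2+\frac{a(T_{s'})^4}{v(T_{s'})}.$$

By the Riemann–Lebesgue lemma, we can fix $\omega$ with $\|x^2\sin\omega x\|>2\|x^2\sin\omega x\|_{(N_0)}$. For small $\gamma$, $c_2$ and $c_1$, all these models lie in $\mathcal M_q$ when $\max_i|\zeta_i|\le\Lambda$. On $[0,1]$, the two choices of $f_s$ differ by $\gamma\delta^2x^2\sin\omega x$. By (5.7), one of them has $\operatorname{dist}(f_s)\ge c\delta^2$, and we use that one. It remains to show that the mixture of the alternatives over $B$ approaches $Q$.

*Part (i): the mixture density.* Let $\mathcal E$ be the event that $|Y^t|\le\Lambda$ for $-\nu<t\le2n$. Then $Q(\mathcal E)\to1$. Put $a_t=\delta Y^{t-\ell}$, $v_t=v(Y^{t-\ell})$ and $\xi_t=B(Y^{t-2\ell})$. On $\mathcal E$, the alternative reads

$$Y^t+\frac{a_{t-s}^2}{v_{t-s}}Y^{t-s}=a_t\xi_t+a_{t-s}\xi_{t-s}+\sigma_t\epsilon^t,\qquad \sigma_t^2=v_t-a_t^2-a_{t-s}^2+\frac{a_{t-s}^4}{v_{t-s}}.$$

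For $1\le t\le s$ we omit all terms containing $a_{t-s}$. This only changes the starting state, whose effect is removed as in Section 5.3.

Let $\mathbf A=\operatorname{diag}(a_t)$ and $\Sigma=\operatorname{diag}(\sigma_t^2)$. Let $\mathbf L$ be the $2n\times2n$ matrix with ones at the positions $(t,t-s)$ and zeros elsewhere. Put

$$\mathbf H=\mathbf I+\mathbf L\mathbf A^2\mathbf V^{-1},\qquad \mathbf M=(\mathbf I+\mathbf L)\mathbf A.$$

Expanding both sides gives the cancellation identity

$$\Sigma+\mathbf M\mathbf M^\top=\mathbf V+\mathbf L\mathbf A^2+\mathbf A^2\mathbf L^\top+\mathbf L\mathbf A^4\mathbf V^{-1}\mathbf L^\top=\mathbf H\mathbf V\mathbf H^\top.\tag{5.9}$$

Given $B$, the product of the transition densities at a path $\mathbf y$ in $\mathcal E$ is $\phi_\Sigma(\mathbf H\mathbf y-\mathbf M\xi)$. For a fixed path the matrices are constant, and $\xi$ is a centered Gaussian vector with covariance $\mathbf I+\mathbf E$, where $\mathbf E$ has zero diagonal. Average over $B$, and use (5.9) and $\det\mathbf H=1$. The mixture density on $\mathcal E$ is then

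$$\phi_{\mathbf V+\mathbf F}(\mathbf y),\qquad \mathbf F=(\mathbf H^{-1}\mathbf M)\,\mathbf E\,(\mathbf H^{-1}\mathbf M)^\top.$$

The matrix $\mathbf H^{-1}\mathbf M$ is lower triangular and its $t$th row is $\mathcal G_{t-1}$-measurable. So $\mathbf F$ has the measurability required in Lemma 6.

*Part (i): the size of $\mathbf F$.* Let $n_t$ count the $u\ne t$ with $|Y^{u-2\ell}-Y^{t-2\ell}|<2/J$. Then $\Gamma(\mathbf E)\le\sum_tn_t^2$. The transition densities of $Q$ are bounded, so

$$E_Q\sum_tn_t^2\le C(n^2/J+n^3/J^2)\le Cn^2/J.$$

On $\mathcal E$, the Neumann series for $\mathbf H^{-1}$ shows that the absolute row and column sums of $\mathbf H^{-1}\mathbf M$ are at most $C\delta\Lambda\le CJ^{-q}$. By (5.8),

$$\Gamma(\mathbf F)\log n=O_p(J^{-1-4q}n^2\log n)=O_p(1/\log n).$$

Lemma 6 completes the proof of (i).

*Part (ii).* Take $\sigma\equiv1$ and $\delta^2=c_1\min\{\kappa_n(q),n^{-1/4}(\log n)^{-2}\}$. Let $B'$ be an independent copy of $B$. The null has $(f_\ell,f_{s'},f_s)=(\delta B,\delta B',0)$, and the alternative has $(\delta B,\delta B,-a^2)$. On $[0,1]$, the latter $f_s$ is $-\delta^2x^2$, which is at distance at least $c\delta^2$ from the affine functions.

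We compare both mixtures with the law $Q$ of Lemma 6 for $v_t=1+a(T_\ell^t)^2+a(T_{s'}^t)^2$, using the same convention for $t\le s$. On $\mathcal E$ we have $\mathbf V=\mathbf I+\mathbf A^2+\mathbf L\mathbf A^2\mathbf L^\top$. The computation above gives the density $\phi_{\mathbf V+\mathbf F}$ in both cases. For the null,

$$\mathbf F=\mathbf A\mathbf E\mathbf A+\mathbf L\mathbf A\mathbf E\mathbf A\mathbf L^\top.$$

For the alternative, with $\mathbf H=\mathbf I+\mathbf L\mathbf A^2$, we get $\mathbf F=\mathbf H^{-1}(\mathbf M\mathbf E\mathbf M^\top+\mathbf F')(\mathbf H^{-1})^\top$, where

$$\mathbf F'=\mathbf I+\mathbf M\mathbf M^\top-\mathbf H\mathbf V\mathbf H^\top=\mathbf L\mathbf A^2(\mathbf I-\mathbf V)+(\mathbf I-\mathbf V)\mathbf A^2\mathbf L^\top-\mathbf L\mathbf A^4\mathbf V\mathbf L^\top.$$

The terms containing $\mathbf E$ are bounded as before. Each row of $\mathbf F'$ has at most three nonzero entries, each $O(\delta^4\Lambda^4)$. So $\Gamma(\mathbf F')\log n\le Cn(\delta\Lambda)^8\log n\to0$. By (5.8) and Lemma 6, both mixtures approach $Q$, and hence each other. ∎

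### 5.5. Proof of Theorem 4

Lemma 5 and (F2) hold for $s=1$ and every $\ell$. By the proof of Theorem 1, it suffices to establish (F1). We show that

$$E\|\tilde f_1-f_1\|_{(N)}\le CN^{4d+4}n^{-4q/(1+4q)}.\tag{5.10}$$

Write $j=\ell+1$, so that $T_j=X_1$ and $j+\ell>d$. In (5.4), hold $y_j$ fixed. Then $\mathbf c_1$ is fixed, and $\mathbf c_j$ is fixed by the conditioning. The other coordinates can thus be integrated out exactly as in Lemma 3.

Let $G_0(x)$ and $G_1(x)$ be $G$ and $\partial G/\partial y_1$ at the point where $y_j=x$ and the other coordinates vanish. Since $G$ does not contain $\mathbf c_1$, these depend on $\mathbf c_1,\ldots,\mathbf c_d$ only through $\mathbf c_j$. At that point,

$$\Psi=xf_j(X_j)G_0(x),\qquad \partial\Psi/\partial y_1=f_1(x)G_0(x)+xf_j(X_j)G_1(x).$$

For $i=0,1$, define $p_i(x,z)$ by (5.3), with $\Phi=G_i(x)$, the window $(y_{d+1},\ldots,y_{d+\ell})$, and $X_j$ held at $z$. Then $E\{u(X_j)G_i(x)\}=\int u(z)p_i(x,z)\,dz$.

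With $\mathbf c_j$ frozen and $x\in[-1,2]$, the bound (5.2) also covers derivatives in $\mathbf c_j$. So the proof of Lemma 2 shows that (5.3) is bounded and Lipschitz in $(z,\mathbf c_j)$. As $\mathbf c_j=(f_1(z),\ldots,f_d(z))$, the functions $p_i(x,\cdot)$ are uniformly $q$-Hölder on $[0,1]$. Also, $p_0\ge c$ there, and $p_0$ has $R$ bounded derivatives in $x$.

Now integrate $y_j$ against $K_b(y_j-x)$. Up to errors of Euclidean norm $O(b^{R-1})$, the means of $\mathbf h_i(A(x))$, $\mathbf h_i(A(x)Y)$, $\mathbf h_i(A_1(x))$ and $\mathbf h_i(A_1(x)Y)$ are the $\chi_k$-coefficients of the following functions of $z$, respectively:

$$p_0,\qquad xf_j(z)p_0,\qquad p_1,\qquad xf_j(z)p_1+\big[K_b*\{f_1p_0(\cdot,z)\}\big](x).$$

All four are uniformly $q$-Hölder. For two such functions $u$ and $u'$, orthogonality of the projection on the $\chi_k$ gives

$$\sum_k\Big(\int u\chi_k\Big)\Big(\int u'\chi_k\Big)=\int_0^1uu'+O(J^{-2q}).$$

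The two terms $x\int_0^1f_jp_0p_1\,dz$ therefore cancel in the mean of the numerator at (4.1). Define

$$p(x)=\int_0^1p_0(x,z)^2dz,\qquad \bar f_1(x)=\frac1{p(x)}\int_0^1p_0(x,z)\big[K_b*\{f_1p_0(\cdot,z)\}\big](x)\,dz.$$

The numerator and denominator at (4.1) have means $p\bar f_1$ and $p$, up to $O(J^{-2q}+n^{-1})$.

By Lemma 1(b), each vector $\mathbf h_i$ has a covariance matrix of norm at most $C\theta_n$, where $\theta_n=N^{4d+4}/n$. Their means have bounded Euclidean norm, so each inner product has variance at most $C(\theta_n+J\theta_n^2)$. Since $|\bar f_1|\le(1+Cb)\int|K|$, the argument for (5.5) applies. Using $J\ge n$, we obtain

$$\Big\{E\int_0^1(\tilde f_1-\bar f_1)^2\Big\}^{1/2}\le C\big(J^{-2q}+N^{4d+4}J^{1/2}/n\big)\le CN^{4d+4}n^{-4q/(1+4q)}.$$

Finally, for each $z$, move the convolution onto $w\eta\,p_0(\cdot,z)/p$, as at (5.6). This gives $\int(\bar f_1-f_1)w\eta=O(b^R|\eta|_R)$, and hence $\|\bar f_1-f_1\|_{(N)}\le Cn^{-1/2}$. This proves (5.10). ∎
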